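# Integer Loads and Burke's Theorem in Multi-Server Queues with Heavy Tails

Claude

*Autonomous unpublished manuscript*

Decomposition methods for queueing networks, including robust queueing theory, rest on the principle that a stable queue returns a flow of the same kind as the one it receives. We determine when this principle holds for an FCFS queue with $m\ge2$ servers and sufficiently heavy tails. Service times are i.i.d. with mean one and a power tail of index $\alpha\in(1,2)$, and the arrival rate $\lambda<m$ satisfies $\lceil m-\lambda\rceil(\alpha-1)<1$. In this regime we prove that **(a)** a stationary flow of rate $\lambda$ whose law is preserved by the queue exists if and only if $\lambda$ is an integer, **(b)** at any other rate, a long tandem splits every stationary input into stretches of rates $\lfloor\lambda\rfloor$ and $\lceil\lambda\rceil$, in explicit proportions, and **(c)** for finite-variance renewal input, one uncertainty set describes the departures of each station with high probability exactly when $\lambda$ is an integer. In particular, if $\alpha<1+1/m$, the only stable rates with a Burke theorem are $1,\dots,m-1$. The condition on the tail is sharp: for $2\le k\le m$ and $\alpha$ slightly above $1+1/k$, invariant flows exist at some rates strictly between $m-k$ and $m-k+1$.

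*Key words:* Burke's Theorem, Multi-Server Queues, Heavy Tails, Fixed Points, Robust Queueing

## 1. Introduction

Burke (1956) showed that a stable exponential queue turns a Poisson flow into a Poisson flow. The Poisson process is thus a *fixed point* of the queue at every stable rate, and a tandem of any length can be analyzed one station at a time. Approximation methods such as the Queueing Network Analyzer of Whitt (1983) carry this idea to general distributions by describing each internal flow through a rate and a measure of variability.

Bandi, Bertsimas and Youssef (2015) gave the idea an exact form that covers multiple servers and heavy tails. They describe a flow by an uncertainty set, which limits how far its partial sums may fall below their mean. Their robust Burke theorem states that, with adversarial servers, the departures lie in the same set as the arrivals. They then use this calculus to approximate stochastic networks. This raises a basic question: does a stochastic multi-server queue with heavy-tailed service have a Burke theorem at all?

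For sufficiently heavy tails, we show that the answer depends on whether the offered load is an integer. Long jobs take servers out of use one at a time, so a backlogged station emits jobs at an integer multiple of the service rate. We prove that a long tandem imposes these integer rates on the whole flow, although every station is stable and the long-run rate never changes.

Three lines of earlier work are closest to ours.

**(a) Fixed Points.** For one server and nonconstant service times with $\int_0^\infty \mathbb P(X>u)^{1/2}du<\infty$, Mairesse and Prabhakar (2003) constructed ergodic fixed points for an unbounded set of mean inter-arrival times. They conjectured that every stable rate occurs. Prabhakar (2003) proved that these fixed points attract. The theory is tied to last-passage percolation, whose shape function has recently been determined up to constants (Baslingker et al. (2026)) and shown to be differentiable under moment assumptions (Janjigian et al. (2026)). With several servers, overtaking destroys the last-passage representation. We know of no earlier result on the existence of fixed points for heavy-tailed queues with $2\le m<\infty$ servers.

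**(b) Heavy Tails at One Station.** Whitt (2000), Scheller-Wolf and Vesilo (2006), and Foss and Korshunov (2012) showed that large delays are governed by the number of long jobs needed to overload the queue. Blanchet and Murthy (2015) identified a separate mechanism at load one with two servers. We borrow this picture of blocked servers. Those papers concern rare delays under renewal input, whereas we study the typical behavior of dependent flows after arbitrarily many stations.

**(c) Heavy Tails in Series.** Hambly and Martin (2007) studied heavy-tailed last-passage percolation, which describes single servers in series. Liebeherr et al. (2012) bounded end-to-end delays under heavy tails by network calculus.

The paper is organized as follows.

**(a)** In Section 2, we define the model and state the results.

**(b)** In Section 3, we derive bounds for multi-server tandems that hold for every input.

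**(c)** In Section 4, we prove the central estimate: local rates cannot cross suitable integers, however long the tandem.

**(d)** In Section 5, we show that fractional rates separate into two phases.

**(e)** In Section 6, we construct fixed points and show that the threshold is sharp.

## 2. Framework and Main Results

### 2.1. The Model

ASSUMPTION 1. **(Queueing Primitives)** *Stations $j=1,2,\dots$ are in tandem. Each has $m\ge2$ servers, unlimited waiting room and the FCFS discipline. The $n$th arrival to station $j$ has service time $X_j(n)$. These times are independent of the input and are i.i.d. copies of $X\ge0$, where $\mathbb EX=1$ and, for some $\alpha\in(1,2)$ and $c_0,C_0>0$,*
$$c_0x^{-\alpha}\le \mathbb P(X>x)\le C_0x^{-\alpha},\qquad x\ge1 .$$

Assumption 1 holds throughout. We write $\theta=\alpha-1$.

A *flow* is a nondecreasing sequence of epochs $(A(n))_{n\in\mathbb Z}$ with stationary, integrable increments. Its *law* is the law of the increments. By the ergodic theorem, the *spacing* $\xi=\lim_{n\to\pm\infty}A(n)/n$ exists. The flow *has rate* $\lambda$ if $\xi=1/\lambda$ almost surely. Every ergodic flow with mean increment $1/\lambda$ qualifies.

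Let the input $A_0$ have rate $\lambda\in(0,m)$, and put $a=1/\lambda$. The service start times $B_j$ and the departure epochs $A_j$ satisfy
$$B_j(n)=\max\{A_{j-1}(n),A_j(n)\},\qquad A_j(n)=m\text{th largest of }\{B_j(p)+X_j(p):p<n\}. \tag{1}$$
We use the steady state of Loynes (1962), which is the increasing limit of the systems started empty ever further in the past. It is finite, $A_j-A_{j-1}$ is stationary, and each $A_j$ is a flow of rate $\lambda$. The waiting time is $W_j(n)=B_j(n)-A_{j-1}(n)$.

The sequence $A_j$ lists the departures in time order, with $A_j(n)$ the departure that frees a server for job $n$. Thus $A_j(n)$ involves only service times with labels below $n$, and
$$A_{j-1}(n)\le B_j(n)\le A_j(n+m). \tag{2}$$
A flow $A_0$ is a *fixed point* if $A_1$ has the same law. Finally, let
$$k=\lceil m-\lambda\rceil,\qquad Z_j(x)=\frac{A_j(x)-A_j(0)}{x}.$$
Here $k$ is the number of servers that must be blocked to remove all spare capacity, and $1/Z_j(x)$ is the local rate over $x$ jobs.

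### 2.2. Main Results

THEOREM 1 **(Burke's Theorem at Integer Loads).** *Let $0<\lambda<m$ and $k\theta<1$. A fixed point of rate $\lambda$ exists if and only if $\lambda$ is an integer.*

THEOREM 2 **(Separation into Two Phases).** *Let $\lambda\in(0,m)$ be a non-integer with $k\theta<1$. Put $i=\lfloor\lambda\rfloor$ and $\varphi=(i+1)(\lambda-i)/\lambda$. The following hold for every input of rate $\lambda$.*

**(a)** *For every bounded Lipschitz function $g$,*
$$\lim_{x\to\infty}\limsup_{j\to\infty}\left|\mathbb E g(Z_j(x))-\varphi\, g\!\left(\tfrac1{i+1}\right)-(1-\varphi)\,g\!\left(\tfrac1i\right)\right|=0 .$$
*When $i=0$, we have $\varphi=1$ and the last term is omitted.*

**(b)** *The lag $A_N(0)-A_0(0)$, divided by $N^{1/(k\theta)}$, is bounded away from $0$ and $\infty$ in probability as $N\to\infty$.*

For example, take $m=5$ and $\alpha=1.1$. The stable rates with a fixed point are exactly $1,2,3,4$. Far downstream of a Poisson input of rate $2.5$, sixty percent of the jobs travel in stretches of rate $3$ and forty percent in stretches of rate $2$.

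The steady-state form of the arrival uncertainty set of Bandi et al. (2015) is
$$\mathcal U(\Gamma,\alpha')=\left\{A:\ A(0)-A(-n)\ge n/\lambda-\Gamma n^{1/\alpha'}\ \text{ for all }n\ge1\right\}.$$

THEOREM 3 **(Validity of a Common Uncertainty Set).** *Let $0<\lambda<m$ and $k\theta<1$.*

**(a)** *If $\lambda$ is an integer and the input is a renewal flow with finite variance, there are $\alpha'\in(1,2)$ and $C<\infty$ such that $\mathbb P(A_j\in\mathcal U(\Gamma,\alpha'))\ge1-C/\Gamma$ for all $j$ and all $\Gamma>0$.*

**(b)** *If $\lambda$ is not an integer, then for every input of rate $\lambda$, every $\Gamma$ and every $\alpha'>1$, we have $\limsup_j\mathbb P(A_j\in\mathcal U(\Gamma,\alpha'))\le1-\varphi<1$.*

THEOREM 4 **(Sharpness of the Threshold).** *Let $0<\lambda<m$ and $k\theta>1$.*

**(a)** *For equally spaced input, $\sum_{j\le N}\mathbb EW_j(0)\le CN$. Moreover, there is a fixed point with finite mean waiting time and rate in $[\lambda,m)$.*

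**(b)** *If also $(k-1)\alpha\theta<1$, that rate can be taken in $[\lambda,m-k+1)$.*

At $\theta=1/k$ we have $(k-1)\alpha\theta=1-k^{-2}$. Hence, for $2\le k\le m$, the interval $(m-k,m-k+1)$ contains no fixed-point rate when $\alpha<1+1/k$, and infinitely many when $\alpha$ is slightly larger than $1+1/k$.

Below, $c$ and $C$ are positive constants that may depend on $m$, $\lambda$, the service law and parameters that have been fixed. They never depend on the station or on the scale variables. Intervals of labels are intervals of integers.

## 3. Bounds That Hold for Every Input

### 3.1. A Single Station

We drop the station index and write $A$ for the arrivals. For $p<s$, define
$$\tau(p,s)=\Big(\frac1m\sum_{p<q<s}(X(q)\wedge1)-1\Big)^+,\qquad X(p,s)=\big(X(p)-\tau(p,s)\big)^+ .$$
Each job $q$ in this sum receives $X(q)\wedge1$ units of service during $[B(p),B(s)+1]$. Therefore $B(s)-B(p)\ge\tau(p,s)$, and job $p$ has at most $X(p,s)$ work left at time $B(s)$.

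For $s\le n$, let
$$\sigma(s,n)=\sup\Big\{t\ge0:\ mt\le\sum_{s\le p<n}(X(p)\wedge t)+\sum_{p<s}{}^{*}\,(X(p,s)\wedge t)\Big\}, \tag{3}$$
where the starred sum keeps only its $m-1$ largest terms. This quantity depends only on service times, and $\sigma(s,n)\le\sum_{s\le p<n}X(p)$.

LEMMA 1. *For $s\le n$,*
$$B(n)\le\max\Big\{B(s)+\sigma(s,n),\ \max_{s<q\le n}\big[A(q)+\sigma(q,n)\big]\Big\}. \tag{4}$$
*Also, $B(n)\le\sup_{q\le n}[A(q)+\sigma(q,n)]$.*

*Proof of Lemma 1.* Let $q$ be the last job in $(s,n]$ that does not wait, and let $q=s$ if there is none. Throughout $[B(q),B(n))$, all $m$ servers work on jobs with labels below $n$. At most $m-1$ of these jobs precede $q$. Hence $t=B(n)-B(q)$ satisfies the inequality defining $\sigma(q,n)$, which proves Eq. (4). For the second claim, apply the same argument to the system started empty at job $s$, and let $s\to-\infty$. □

LEMMA 2. *Let $0\le h\le m-1$ and $D,y\ge1$. Then*
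$$\mathbb P\Big(\sigma(q,n)>\frac{n-q}{m-h}+y\ \text{ for some }0\le q\le n\le D\Big)\le C\,Dy^{-\alpha}\big((D+y)y^{-\alpha}\big)^h .$$

*Proof of Lemma 2.* We may assume $Dy^{-\alpha}\le1$. Put $\eta=1/(8m)$. Call a job $p\in[0,D)$ *large* if $X(p)>\eta y$, and a job $p<0$ *large* if $X(p,0)>\eta y$.

The variables $X(p)\mathbf 1\{X(p)\le\eta y\}$, $0\le p<D$, have means at most one and total variance at most $CDy^{2-\alpha}$. By the maximal form of Bennett's inequality, their centered partial sums stay within $y/4$ of zero, except with probability $C(Dy^{-\alpha})^{2m}$. We discard this exceptional event. The non-large jobs in any $[q,n)$ then have total size at most $n-q+y/2$.

If at most $h$ jobs are large, every $t$ in the definition of $\sigma(q,n)$ satisfies
$$mt\le ht+(n-q)+y/2+(m-1)\eta y ,$$
so the event in the lemma does not occur. If $D\le y/2$ and no job in $[0,D)$ is large, it does not occur either, because $\sigma(q,n)\le D+y/2\le y$. The event thus requires $h+1$ large jobs, one of which lies in $[0,D)$ when $D\le y/2$.

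At least $f$ jobs in $[0,D)$ are large with probability at most $(CDy^{-\alpha})^f$. The large jobs with negative labels are independent of these. By Hoeffding's inequality, outside an event of probability $Ce^{-cy}$, we have $\tau(p,0)\ge c|p|-\eta y/2$ for all $p<0$. A large job $p<0$ then has $X(p)>\eta y/2+c|p|$. These last events are independent, and their probabilities sum to at most $Cy^{1-\alpha}$. So, for $f\le m$, at least $f$ jobs with negative labels are large with probability at most $Cy^{f(1-\alpha)}$.

It remains to sum $C(Dy^{-\alpha})^f(y^{1-\alpha})^{h+1-f}$ over $0\le f\le h+1$. The term $f=0$ is needed only when $D>y/2$, and the claim follows. □

### 3.2. Stations in Tandem

Consider $N$ stations. Put $d=mN$ and $t_s=\max_{1\le j\le N}B_j(s)$. By Eq. (2),
$$A_0(s)\le t_s\le A_N(s+d),\qquad A_j(n)\ge A_0(n-d)\quad(0\le j\le N). \tag{5}$$
Given $0\le h\le m-1$ and $\varepsilon\in(0,1]$, let $b=(1+\varepsilon)/(m-h)$ and
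$$G[s,n]=\max_{s\le n_0\le\dots\le n_N\le n}\ \sum_{j=1}^N\big(\sigma_j(n_{j-1},n_j)-b(n_j-n_{j-1})\big)\ \ge0 .$$
Since $A_j\le B_j$, we can apply Lemma 1 at stations $N,N-1,\dots,1$ in turn. This gives
$$A_N(n)\le\max\Big\{t_s+b(n-s),\ \max_{s<q\le n}\big[A_0(q)+b(n-q)\big]\Big\}+G[s,n], \tag{6}$$
$$A_N(0)\le\sup_{n\ge0}\big\{A_0(-n)+bn+G[-n,0]\big\}. \tag{7}$$

We bound $G$ by splitting its terms into levels and counting paths, as in the study of greedy lattice animals (Martin (2002)).

LEMMA 3. **(a)** *Let $0<\gamma<1$, $\gamma\le(h+1)\theta$ and $N\le x^\gamma$. Then, with $C$ independent of $\varepsilon$,*
$$\mathbb EG[0,x]\le C\varepsilon^{-m-1}\,x\,(Nx^{-\gamma})^{1/2}.$$

**(b)** *If $(h+1)\theta>1$ and $\delta>0$, then $\mathbb E\sup_{n\ge0}(G[-n,0]-\delta n)\le C_{\varepsilon,\delta}N$.*

*Proof of Lemma 3.* For $z\in\{1,2,4,\dots\}$, let $K_z(n)$ be the largest number of terms exceeding $z$ in any of the sums defining $G[-n,0]$. Then
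$$G[-n,0]\le N+\sum_z zK_z(n).$$

Cut the nonpositive labels into cells of $z$ consecutive labels. Call a cell *open* at station $j$ if $\sigma_j(q,n)-b(n-q)>z$ for some $n$ in the cell and some $q\le n$. To bound this probability, apply Lemma 2 with $(D,y)=(2z,z)$ for $n-q\le z$. For $2^{v-1}z<n-q\le2^vz$, $v\ge1$, apply it with
$$D=2^{v+1}z,\qquad y=z(1+\varepsilon2^{v-1}/m).$$
In each case $D\le4my/\varepsilon$. Summing over $v$ shows that a cell is open with probability at most
$$\pi_z=C\varepsilon^{-m-1}z^{-(h+1)\theta}. \tag{8}$$

Fix $\omega_z\in(0,1]$. Call $f$ *feasible* if there are $f$ open cells at distinct stations, with positions nondecreasing in the station index, all among the $\lceil f/\omega_z\rceil$ cells nearest to zero. Stations are independent, so this has probability at most
$$\binom Nf\binom{\lceil f/\omega_z\rceil+f-1}{f}\pi_z^f\le(r/f)^f,\qquad r=2e^2N\pi_z/\omega_z .$$
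Let $J_z$ be the largest feasible $f$, or zero if there is none. Then $\mathbb EJ_z\le2r+\sum_{f>2r}f(r/f)^f\le4r$. If $K_z(n)>\omega_zn/z$, then $K_z(n)$ is feasible. Hence, for all $n$,
$$zK_z(n)\le\omega_zn+zJ_z,\qquad \mathbb E[zJ_z]\le CNz\pi_z/\omega_z. \tag{9}$$

For (b), take $\omega_z=cz^{-((h+1)\theta-1)/2}$, with $c$ so small that $\sum_z\omega_z\le\min\{\delta,1\}$. Then sum Eq. (9) over $z$.

For (a), put $w=(Nx^{-\gamma})^{1/2}\le1$. For $z\le x$, take $\omega_z=w(z/x)^{(1-\gamma)/2}$. By Eq. (9), these levels contribute at most $C\varepsilon^{-m-1}wx$ in expectation. For $z>x$, Lemma 2 gives $\mathbb EK_z(x)\le CNxz^{-1-\gamma}$, so these levels contribute at most $Cw^2x$. Finally, $N\le wx$. □

### 3.3. Blocked Servers

LEMMA 4. *Let $s<s'\le q\le n$, $y>0$ and $0\le\ell\le m$. Suppose that at some station, $\ell$ jobs with labels in $[s,s')$ have service times at least $H$. Then*
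$$B(n)+y\ge\min\Big\{B(s)+H,\ B(q)+\frac1{m-\ell}\sum_{q\le p<n}(X(p)\wedge y)\Big\}, \tag{10}$$
*where the second entry is $+\infty$ if $\ell=m$.*

*Proof of Lemma 4.* Suppose $B(n)+y<B(s)+H$. The $\ell$ jobs then hold their servers throughout $[B(q),B(n)+y]$. This is impossible if $\ell=m$, since job $q$ starts at $B(q)$. Otherwise, the other $m-\ell$ servers give each job $p\in[q,n)$ at least $X(p)\wedge y$ units of service in that interval. □

Call an interval $I$ of labels *$y$-regular* if $\sum_{q\le p<n}(X(p)\wedge y)\ge n-q-y$ for all $q\le n$ in $I$. For $y\ge1$ we have $\mathbb E(X-y)^+\le Cy^{1-\alpha}$ and $\mathbb E(X\wedge y)^2\le Cy^{2-\alpha}$. By Kolmogorov's inequality, regularity fails with probability at most $C|I|y^{-\alpha}$. For $q,n$ in a regular interval, Eq. (10) gives
$$B(n)\ge\min\Big\{B(s)+H,\ B(q)+\frac{n-q}{m-\ell}\Big\}-2y. \tag{11}$$
The lower tail bound in Assumption 1 also gives, for $m\le D\le H^\alpha$,
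$$\mathbb P(\text{at least $\ell$ of $D$ given jobs have service time at least }H)\ge c\,(DH^{-\alpha})^\ell. \tag{12}$$

## 4. Integer Rates as Barriers

Fix an integer $i\in[1,m]$ with $\beta=(m-i)\theta<1$. We compare each flow with the constant rate $i$ through
$$u_j(n)=A_j(n)-\frac ni,\qquad R_j[s,t]=\max_{s\le n\le t}u_j(n)-u_j(s),\qquad e_j(x)=\frac{\mathbb ER_j[0,x]}{x}.$$

PROPOSITION 1. *There are $\kappa\in(0,1/2)$ and $C<\infty$ such that, for every input of rate $\lambda<m$, all $j\ge0$ and all $x\ge1$,*
$$e_j(x)\le\sup_{x'\ge x}e_0(x')+Cx^{-\kappa}.$$

The idea is as follows. Among slightly more than $x^\beta$ stations, one is likely to have $m-i$ servers blocked for much longer than $x$ jobs. That station replaces $u$ by roughly its running maximum. Blockages of one further server are still too rare to matter at scale $x$. The output at scale $x$ is therefore controlled by the input at a much larger scale. The comparison has constant one, so it can be iterated.

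*Proof of Proposition 1.* Since $e_j\le a$, we may take $x$ large. Put $\ell=m-i$. Choose $\gamma\in(\beta,\min\{1,\beta+\theta\})$, and then $\kappa>0$ with $3\kappa<\theta$ and $(8m+4)\kappa<\gamma-\beta$. Set
$$M=\lceil x^\kappa\rceil,\quad L=Mx,\quad H=M^2L,\quad y=x^{1-\kappa},\quad\varepsilon=x^{-\kappa}.$$

Call a station a *gate* if $\ell$ of its jobs in $[-L,0)$ have service times at least $H$, and $[0,L]$ is $y$-regular there. Since $Ly^{-\alpha}\to0$, Eq. (12) shows that a station is a gate with probability $\pi\ge c(LH^{-\alpha})^\ell$. Let
$$N=N(x)=\lceil M/\pi\rceil\le Cx^{\beta+6m\kappa}.$$
We use Section 3.2 with $h=\ell$, so that $b=(1+\varepsilon)/i$. By Lemma 3(a) and the choice of $\kappa$, both $d=mN$ and $\mathbb EG[0,x+d]$ are at most $Cx^{1-\kappa}$.

**(1) Upper bound on the output.** Define
$$w_s=t_s-\frac si,\qquad Q_s=\Big(\max_{s\le n\le s+x}u_0(n)-w_s\Big)^+ .$$
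For $0\le n\le x+d$, Eq. (6) gives
$$u_N(n)\le\max\Big\{w_0,\max_{0\le q\le x+d}u_0(q)\Big\}+\varepsilon(x+d)+G[0,x+d].$$
Eq. (5) gives $u_N(d)\ge w_0-d$. Subtracting,
$$R_N[d,d+x]\le Q_0+\big(A_0(x+d)-A_0(x)\big)+d+\varepsilon(x+d)+G[0,x+d].$$
Therefore
$$e_N(x)\le \mathbb EQ_0/x+Cx^{-\kappa}. \tag{13}$$
Since $w_s\ge u_0(s)$, we have $Q_s\le R_0[s,s+x]$. This step applies equally to fewer than $N$ stations, so
$$e_j(x)\le e_0(x)+Cx^{-\kappa}\qquad\text{for }j\le N(x). \tag{14}$$

**(2) Smoothing by a gate.** Let $\Sigma$ be the sum of $Q_s$ over $s=0,x,\dots,L-x$. By stationarity, $\mathbb E\Sigma=M\,\mathbb EQ_0$. On every sample path,
$$\Sigma\le A_0(L)-A_0(0)\le R_0[0,L]+L.$$

Let $\mathcal E$ be the event that some gate $j\le N$ satisfies $A_{j-1}(L)-A_{j-1}(-L)\le H-L$. The flow $A_{j-1}$ is independent of the service times at station $j$. Markov's inequality and a union bound give
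$$\mathbb P(\mathcal E^c)\le(1-\pi)^N+N\pi\,\frac{2aL}{H-L}\le\frac CM .$$

On $\mathcal E$, choose such a gate $j$. It satisfies $B_j(-L)+H\ge A_{j-1}(L)+L$. For $0\le q\le s\le L$, Eqs. (11) and (5) then yield
$$t_s\ge B_j(s)\ge A_{j-1}(q)+\frac{s-q}i-2y\ge A_0(q-d)+\frac{s-q}i-2y .$$
Thus $w_s\ge u_0(n)-d-2y$ for $0\le n\le s-d$. The same holds for $s-d<n\le s$, because there $u_0(n)\le u_0(s)+d\le w_s+d$. Hence, on $\mathcal E$,
$$Q_s\le R_0[0,s+x]-R_0[0,s]+d+2y .$$
These bounds telescope. Combining the estimates on $\mathcal E$ and $\mathcal E^c$,
$$M\,\mathbb EQ_0\le Le_0(L)+M(d+2y)+CL/M.$$
Divide by $L$ and use Eq. (13). Any $A_j$ may serve as the input, so
$$e_{j+N(x)}(x)\le e_j(L)+Cx^{-\kappa}\qquad\text{for all }j\ge0. \tag{15}$$

**(3) Iteration.** Start from the pair $(j,x)$. While $j>N(x)$, use Eq. (15) to replace it by $(j-N(x),L)$. Once $j\le N(x)$, use Eq. (14). The scale at least doubles at each replacement, so the errors sum to at most $Cx^{-\kappa}$ for the original $x$. □

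By the ergodic theorem, $R_0[0,x]/x\to(a-1/i)^+$ almost surely. These variables are dominated by the uniformly integrable family $Z_0(x)$, so $e_0(x)\to(a-1/i)^+$. Stationarity also gives
$$\mathbb E\max_{0\le n\le x}\big(u_j(-n)-u_j(0)\big)=x\big(e_j(x)-a+1/i\big).$$
We obtain the following form of Proposition 1.

COROLLARY 1. *Let $1\le i\le m$ and $(m-i)\theta<1$. For each input of rate $\lambda$, there is a function $\psi(x)\to0$ such that, for all $j$,*
$$\mathbb E\big(Z_j(x)-1/i\big)^+\le\psi(x)\qquad\text{if }\lambda\ge i, \tag{16}$$
$$\mathbb E\big(1/i-Z_j(x)\big)^+\le\frac1x\,\mathbb E\max_{0\le n\le x}\Big(A_j(-n)+\frac ni-A_j(0)\Big)\le\psi(x)\qquad\text{if }\lambda\le i. \tag{17}$$

*Proof of Theorem 3(a).* Take $i=\lambda$. Doob's inequality gives $e_0(x)\le Cx^{-1/2}$, where $C$ now depends on the input variance. So Eq. (17) holds with $\psi(x)=Cx^{-\kappa}$. Put $1/\alpha'=1-\kappa/2$. By Markov's inequality, a constraint of $\mathcal U(\Gamma,\alpha')$ with $x/2<n\le x$ fails with probability at most $Cx^{-\kappa/2}/\Gamma$. Sum over $x=1,2,4,\dots$. □

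## 5. The Departure Process at Fractional Loads

In this section $\lambda$ is not an integer, $i=\lfloor\lambda\rfloor=m-k$, and $\gamma=k\theta<1$. We read $1/0$ as $\infty$. Corollary 1 confines local rates to $[i,i+1]$. We show that blockages of $k$ servers empty the interior of this interval.

LEMMA 5. *For each $a'\in(0,1/i)$ there is $c>0$ with the following property. For all large $x$ and all $N\le cx$, there is an event $\mathcal F$, determined by the service times with nonnegative labels at stations $1,\dots,N$, such that*
$$\mathbb P(\mathcal F)\ge1-\exp(-cNx^{-\gamma}),\qquad A_N(x+d)\ge A_0(0)+a'x\ \text{ on }\mathcal F .$$

*Proof of Lemma 5.* Choose $\delta\in(0,1/4)$ with $a'+4\delta<1/i$. Put $s'=\lceil\delta x\rceil$, and require $d\le\delta x/2$. Let $\mathcal F$ be the event that, at some station $j\le N$, $k$ jobs in $[d,s')$ have service times at least $(a'+1)x$ and $[s',x]$ is $\delta x$-regular.

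By Eq. (12), each station has this property with probability at least $cx^{-\gamma}$, independently of the others. At such a station, $B_j(d)\ge A_0(0)$ by Eq. (5), and Eq. (11) gives $B_j(x)\ge A_0(0)+a'x$. Finally, $A_N(x+d)\ge B_j(x)$. □

Let $\mu_j$ be the law of $A_j$. These laws are tight in the product topology, since all increments have mean $a$.

PROPOSITION 2. *Under any weak limit $\nu$ of $\mu_j$ along a sequence $j\to\infty$, the spacing $\xi$ equals $1/(i+1)$ with probability $\varphi$, and equals $1/i$ otherwise.*

*Proof of Proposition 2.* Apply Eq. (17) at the integer $i+1$, and Eq. (16) at $i$ if $i\ge1$. The bounds on $Z_j(x)$ pass to $\nu$ by Fatou's lemma, so $1/(i+1)\le\xi\le1/i$. Fatou's lemma also gives $\mathbb E_\nu\xi\le a$, so $\xi$ is finite. If $i\ge1$, then $\mathbb E\min\{Z_j(x),1/i\}\ge a-\psi(x)$, whence $\mathbb E_\nu\xi=a$. The two-point law with this mean has weight $\varphi$ at $1/(i+1)$. It therefore suffices to prove that
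$$\nu(a_1<\xi<a_2)=0\qquad\text{whenever }\ \frac1{i+1}<a_1<a_2<\frac1i .$$

Choose $\delta\in(0,1)$ with $1/(i+1)+3\delta<a_1$ and $a_2+5\delta<1/i$. We use Section 3.2 with $h=k-1$ and $b=(1+\delta)/(i+1)$. Fix $\eta\in(0,1)$. For large $x$, put $N=\lfloor\eta x^\gamma\rfloor$, so that $d=o(x)$.

Given $j\ge N$, relabel stations $j-N+1,\dots,j$ as $1,\dots,N$, and call their input $A_0$. Put
$$Y=A_N(0)-A_N(-x),\qquad Y'=A_N(x+d)-A_N(0).$$
Let $\mathcal E$ be the event that

**(1)** $a_1x<Y<a_2x$,

**(2)** $G[-x-d,0]\le\delta x$, and

**(3)** $A_0(-n)+n/(i+1)\le A_0(0)+\delta x$ for $0\le n\le x+d$.

By Lemma 3(a), condition (2) fails with probability at most $C\sqrt\eta$, where $C$ does not depend on $\eta$. By Eq. (17), condition (3) fails with probability $o(1)$ as $x\to\infty$, uniformly in $j$.

On $\mathcal E$, apply Eq. (6) with $s=-x-d$ and $n=0$. Since $t_s\le A_N(-x)$, for large $x$ we obtain
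$$A_N(0)\le\max\Big\{A_N(-x)+\Big(\frac1{i+1}+3\delta\Big)x,\ \ A_0(0)+4\delta x\Big\}.$$
Condition (1) rules out the first entry. Thus $A_N(0)\le A_0(0)+4\delta x$ on $\mathcal E$.

Take $\mathcal F$ from Lemma 5 with $a'=a_2+5\delta$. It has probability at least $c\eta$. It is independent of $\mathcal E$, which involves only $A_0$ and service times with negative labels. On $\mathcal E\cap\mathcal F$ we have $Y'\ge(a_2+\delta)x$. Therefore
$$\mu_j(a_1x<Y<a_2x)\le C\sqrt\eta+o(1)+\frac1{c\eta}\,\mu_j\big(Y\le a_2x,\ Y'\ge(a_2+\delta)x\big). \tag{18}$$

The event on the left is open and the event on the right is closed. So, for fixed $x$, Eq. (18) holds with $\nu$ in place of $\mu_j$. Under $\nu$, both $Y/x$ and $Y'/x$ tend to $\xi$, and the last probability vanishes as $x\to\infty$. Hence $\nu(a_1<\xi<a_2)\le C\sqrt\eta$. Let $\eta\to0$. □

*Proof of Theorem 2.* **(a)** Let $\nu$ be as in Proposition 2, and put $Z=(A(x)-A(0))/x$. Then $\mathbb E_\nu[Z\mid\xi]=\xi$. On each of the two possible values of $\xi$, the positive and negative parts of $Z-\xi$ thus have equal integrals. One of them is bounded by Eq. (16) or Eq. (17). It follows that $\mathbb E_\nu|Z-\xi|\to0$ as $x\to\infty$, uniformly over the limit points $\nu$. Together with tightness, this proves (a).

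**(b)** For the upper bound, take $h=k-1$, $b<a$ and $\delta=(a-b)/2$. For $\eta\in(0,1)$, put $x=\lceil(N/\eta)^{1/\gamma}\rceil$. Apply Lemma 3(a) and Markov's inequality at the scales $2^vx$, $v\ge0$. With probability at least $1-C\sqrt\eta$,
$$G[-n,0]\le\delta(n+x)\qquad\text{for all }n\ge0.$$
With probability tending to one, $A_0(-n)\le A_0(0)-(a-\delta)n+\delta x$ for all $n\ge0$. On both events, Eq. (7) gives $A_N(0)-A_0(0)\le2\delta x$.

For the lower bound, put $x=\lceil(\eta N)^{1/\gamma}\rceil$ and fix $a'\in(a,1/i)$. Here $N=o(x)$. By Lemma 5 and the ergodic theorem,
$$A_N(x+d)-A_0(x+d)\ge(a'-a)x/2$$
with probability at least $1-e^{-c/\eta}-o(1)$. The lag is stationary in the label, so the same bound holds at label zero. Letting $\eta\to0$ in both bounds proves (b). □

*Proof of Theorem 3(b).* The set $\mathcal U(\Gamma,\alpha')$ is closed, and membership forces $\xi\ge1/\lambda>1/(i+1)$. By Proposition 2, every limit point of $(\mu_j)$ gives it probability at most $1-\varphi$. □

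## 6. Fixed Points

### 6.1. Construction

Following Mairesse and Prabhakar (2003), we average the laws of the flows along the tandem. With several servers, we must also check that the limiting queue is the steady state defined in Section 2. Uniqueness questions of this kind are classical (see Brandt et al. (1990)), and we include a direct argument.

PROPOSITION 3. *Let $\lambda\le m-1$, and let $\nu$ be a weak limit point of $N^{-1}\sum_{j<N}\mu_j$. Then $\xi\ge1/(m-1)$ under $\nu$, and almost every conditional law $\nu(\cdot\mid\xi)$ is a fixed point of rate $1/\xi$. The mean waiting time under input $\nu$ is at most $\limsup_N N^{-1}\sum_{j\le N}\mathbb EW_j(0)$.*

*Proof of Proposition 3.* Since $\theta<1$, Eq. (17) applies with $i=m-1$. This gives the bound on $\xi$.

**(1) Tightness.** Fix $b\in(1/m,1/(m-1))$. Apply the maximal ergodic inequality to the values of $(1/i-Z_j(x))^+$ over successive blocks of length $x$. Outside an event of probability $C\psi(x)$, we have $A_j(0)-A_j(-vx)\ge bvx$ for all integers $v\ge1$. Lemma 1 then gives
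$$W_{j+1}(0)\le bx+\sup_{q\le0}\big(\sigma_{j+1}(q,0)+bq\big).$$
The supremum is finite by Eq. (8) with $h=0$, and its law does not depend on $j$. Hence the waiting times are tight.

At a station with input $A$, let $V(n)\in\mathbb R^m$ list in increasing order the $m$ largest values of $B(p)+X(p)-A(n)$, $p<n$. Its entries lie between $A(n-m)-A(n)$ and $W(n)+\sup_{p<n}X(p,n)$. The last supremum is finite, because $\tau(p,n)$ grows linearly in $|p|$ while $X(p)=o(|p|)$. So these vectors are tight as well.

They obey a form of the recursion of Kiefer and Wolfowitz (1955):
$$V(n+1)=\operatorname{sort}\big(V_1(n)^++X(n),V_2(n),\dots,V_m(n)\big)-\big(A(n+1)-A(n)\big)\mathbf 1 . \tag{19}$$
The departure flow is $A'(n)=A(n)+V_1(n)$, and $W(n)=V_1(n)^+$.

**(2) Passing to the limit.** Choose a station uniformly from $1,\dots,N$, and pass to a further subsequence along which the input increments, $X$ and $V$ converge jointly. The limit is stationary and satisfies Eq. (19). Both $A$ and $A'$ have law $\nu$. The service times are i.i.d. and independent of $A$. Moreover, $(X(n))_{n\ge0}$ is independent of the triple formed by $A$, $(X(n))_{n<0}$ and $V(0)$.

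**(3) Identifying the limit.** Let $V^\circ$ be the Loynes solution for $(A,X)$. The recursion is monotone, so $V^\circ\le V$. Let $\Delta(n)\ge0$ be the sum of the entries of $V(n)-V^\circ(n)$. By Eq. (19),
$$\Delta(n+1)-\Delta(n)=V_1(n)^--V_1^\circ(n)^-\le0 .$$
A stationary nonincreasing sequence is almost surely constant, so $\Delta(n)=\Delta(0)$ for all $n$.

Choose $x_0\le1$ in the support of $X$, and condition on the triple in step (2). Suppose for the moment that $X(n)=x_0$ for all $n\ge0$. Once the initial jobs have left, jobs finish in order, and both solutions satisfy
$$B(n)=\max\{A(n),B(n-m)+x_0\}.$$
Since $x_0<m\xi$, this recursion forgets its initial values after finitely many steps. So $\Delta(n)=0$ for some $n$.

If $\Delta(0)>0$, continuity of Eq. (19) gives $\Delta(n)<\Delta(0)$ whenever $X(0),\dots,X(n-1)$ are close enough to $x_0$. This event has positive conditional probability, which contradicts the constancy of $\Delta$. Hence $V=V^\circ$ almost surely.

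The queue therefore preserves $\nu$. It also preserves the spacing on almost every path, so it preserves almost every conditional law $\nu(\cdot\mid\xi)$. The bound on the mean waiting time follows from Fatou's lemma. □

*Proof of Theorem 1.* Suppose $\lambda$ is an integer, and start from equally spaced arrivals. Eqs. (16) and (17) with $i=\lambda$ give $\mathbb E|Z_j(x)-1/\lambda|\le2\psi(x)$ for all $j$. So $\xi=1/\lambda$ almost surely under the law $\nu$ of Proposition 3, and $\nu$ is a fixed point of rate $\lambda$.

Conversely, suppose a fixed point $\nu$ has a non-integer rate $\lambda$. With $\nu$ as the input, $\mu_j=\nu$ for all $j$. Proposition 2 then contradicts $\xi=1/\lambda$. □

### 6.2. Beyond the Threshold

*Proof of Theorem 4.* **(a)** Let $A_0(n)=an$ and $h=k-1$. Since $m-h>\lambda$, we may choose $b<a$. Eq. (7) and Lemma 3(b) give $\mathbb EA_N(0)\le CN$. By Eq. (2), $A_j(n+m)\ge A_{j-1}(n)+W_j(n)$. Therefore
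$$\sum_{j\le N}\mathbb EW_j(0)\le\mathbb EA_N(0)-A_0(-mN)\le CN .$$

The condition $k\theta>1$ forces $k\ge2$, so $\lambda<m-1$ and Proposition 3 applies. Almost every resulting fixed point has finite mean waiting time. Since $\mathbb E_\nu\xi\le a$, a set of them of positive measure has rate at least $\lambda$.

**(b)** Put $\ell=k-1$ and $i=m-\ell$. Since $\ell\theta<1$, Eq. (17) shows that these fixed points have rate at most $i$. It remains to prove that every flow $A$ of rate exactly $i$ has infinite mean waiting time.

Let $x$ be large and $y=x^{1/\alpha}$. Let $\mathcal F$ be the event that $\ell$ jobs in $[-x,0)$ have service times at least $10x$ and
$$\sum_{0\le p<x}(X(p)\wedge y)\ge x+2iy. \tag{20}$$

We first check that Eq. (20) has probability bounded away from zero. For each fixed $f$, exactly $f$ of these $x$ jobs exceed $y$ with probability bounded away from zero. Given this, Chebyshev's inequality shows that the others sum to at least $x-f-Cy$ with probability at least $1/2$, where $C$ does not depend on $f$. Taking $f>C+2i+1$ gives Eq. (20). By Eq. (12), $\mathbb P(\mathcal F)\ge cx^{-\ell\theta}$.

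Put $U=A(x)-A(0)-x/i$, so that $\mathbb EU=0$ and $U\ge-x$. Let $\tilde U=U$ if both $A(0)-A(-x)$ and $A(x)-A(0)$ are at most $4x$, and let $\tilde U=x$ otherwise. Then
$$\tilde U\le U+2x\,\mathbf 1\{A(0)-A(-x)>4x\}-2x\,\mathbf 1\{A(x)-A(0)>4x\},$$
so $\mathbb E\tilde U\le0$ by stationarity.

On $\mathcal F$, Eq. (10) gives
$$B(x)\ge\min\{A(-x)+10x-y,\ A(0)+x/i+y\}.$$
Once $2y\le x$, this and $W(x)\ge0$ imply $W(x)\ge y-\tilde U$ on $\mathcal F$. Since $\mathcal F$ is independent of $A$,
$$\mathbb EW(0)=\mathbb EW(x)\ge y\,\mathbb P(\mathcal F)\ge c\,x^{1/\alpha-\ell\theta}.$$
The exponent is positive by assumption, so $\mathbb EW(0)=\infty$. □

### 6.3. Implications and Insights

**(a) Scope of the Robust Burke Theorem.** The theorem of Bandi et al. (2015) concerns adversarial servers, and our results do not contradict it. Theorem 3 describes when its conclusion transfers to i.i.d. service times in the regime $k\theta<1$. At integer loads it transfers with an adjusted tail coefficient. At other loads, no choice of $\Gamma$ and $\alpha'$ gives high coverage along the whole tandem.

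**(b) Delays Need Not Add.** A decomposition that assigns the same parameters to each station predicts a lag linear in $N$. At fractional loads with $k\theta<1$, the lag has order $N^{1/(k\theta)}$. When enough servers are added to make $k\theta>1$, the mean total waiting time under equally spaced input is at most linear.

## 7. Concluding Remarks

When $\lceil m-\lambda\rceil(\alpha-1)<1$, a multi-server queue with power-tailed service has a Burke theorem exactly at integer loads, and a long tandem drives every other load to the two neighboring integers. In particular, the conjecture of Mairesse and Prabhakar (2003) that fixed points exist at all stable rates does not extend to this setting.

Three questions remain open. We have not treated the boundary case $k\theta=1$. For $k\theta>1$, Theorem 4 produces fixed points at some rates but does not determine all of them. Finally, the fixed points we construct are stationary with a deterministic rate, and we have not shown that they are ergodic or unique.

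## References

C. Bandi, D. Bertsimas, and N. Youssef. Robust queueing theory. *Operations Research*, 63(3):676–700, 2015.

J. Baslingker, D. Spivak, and B. Virág. The shape function of last passage percolation up to constants. arXiv:2611.24319, 2026.

J. Blanchet and K. Murthy. Tail asymptotics for delay in a half-loaded GI/GI/2 queue with heavy-tailed job sizes. *Queueing Systems*, 81:301–340, 2015.

A. Brandt, P. Franken, and B. Lisek. *Stationary Stochastic Models*. Wiley, 1990.

P. Burke. The output of a queuing system. *Operations Research*, 4(6):699–704, 1956.

S. Foss and D. Korshunov. On large delays in multi-server queues with heavy tails. *Mathematics of Operations Research*, 37(2):201–218, 2012.

B. Hambly and J. Martin. Heavy tails in last-passage percolation. *Probability Theory and Related Fields*, 137:227–275, 2007.

C. Janjigian, F. Rassoul-Agha, and T. Seppäläinen. Differentiability of the shape function in the planar corner growth model. arXiv:2611.33433, 2026.

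J. Kiefer and J. Wolfowitz. On the theory of queues with many servers. *Transactions of the American Mathematical Society*, 78:1–18, 1955.

J. Liebeherr, A. Burchard, and F. Ciucu. Delay bounds in communication networks with heavy-tailed and self-similar traffic. *IEEE Transactions on Information Theory*, 58(2):1010–1024, 2012.

R. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proceedings of the Cambridge Philosophical Society*, 58:497–520, 1962.

J. Mairesse and B. Prabhakar. The existence of fixed points for the ·/GI/1 queue. *Annals of Probability*, 31(4):2216–2236, 2003.

J. Martin. Linear growth for greedy lattice animals. *Stochastic Processes and their Applications*, 98:43–66, 2002.

B. Prabhakar. The attractiveness of the fixed points of a ·/GI/1 queue. *Annals of Probability*, 31(4):2237–2269, 2003.

A. Scheller-Wolf and R. Vesilo. Structural interpretation and derivation of necessary and sufficient conditions for delay moments in FIFO multiserver queues. *Queueing Systems*, 54:221–232, 2006.

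W. Whitt. The queueing network analyzer. *Bell System Technical Journal*, 62:2779–2815, 1983.

W. Whitt. The impact of a heavy-tailed service-time distribution upon the M/GI/s waiting-time distribution. *Queueing Systems*, 36:71–87, 2000.
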